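# A Sharp Threshold for the Output of Production-Management Hierarchies under Budget-Balanced Reward Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchy, time spent on management raises the productivity of everyone below, and it has to be paid for out of what they produce. We ask whether a large organization can afford its own management. We work in the production-management game of Nath and Narayanaswamy, where agents are identical, productivity multiplies along reporting lines, and outputs are shared linearly. We allow general cost and communication functions under mild regularity conditions, and we require that the shares of an output do not exceed its value.

When spans of control are bounded and a fully managed team can be more productive than its manager, there is an explicit critical value of output. Below it, equilibrium output is bounded by a constant, whatever the size, shape and sharing scheme of the hierarchy. Above it, for every $n$, some hierarchy and scheme have a unique equilibrium that attains a constant fraction of the optimal output of $n$ agents. For two standard technologies on balanced trees, we find how the price of anarchy diverges at the threshold. Galton–Watson hierarchies with finite mean degree and mean effective span above one also have a threshold. When unpaid management cannot sustain growth, and apart from one borderline case, we give a necessary and sufficient moment condition for this threshold to fall to the break-even value of a lone worker.

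**Keywords:** Organizational networks; Reward sharing; Budget balance; Price of anarchy; Loss of control; Branching processes.

## 1 Introduction

Whether incentive problems limit the size of an organization is an old question in economics (Williamson, 1967; Calvo and Wellisz, 1978; Qian, 1994). Each new layer adds workers, but it also adds managers who must be motivated, and any slack at one layer is passed on to all the layers below. The same question arises in crowdsourcing, where participants choose between working on a task and recruiting others (Pickard et al., 2011).

Nath and Narayanaswamy (2013) gave a simple game-theoretic model of this choice. Every agent in a tree divides a unit of time between production and management, and receives shares of the outputs below her. They asked how the shares should be designed, and how much output is lost to strategic behavior. For exponential productivity on balanced trees, they obtained a price of anarchy (PoA) of one when communication is good, and a depth-dependent upper bound otherwise.

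Their analysis leaves open whether the shares can be paid. They state a budget constraint, but then treat the fraction of her own output that an agent keeps as a free normalization, so the constraint never binds. The loss in their bound comes from a different restriction, which they impose to secure uniqueness of the equilibrium.

We enforce the budget constraint, and obtain uniqueness without the other restriction. One might expect a tight budget to cost a fixed percentage at each layer, so that the growth exponent of output declines gradually as the budget shrinks. We show that this does not happen under optimal design. Away from a single critical budget, either the total loss over all layers is a constant factor, or output does not grow at all.

### 1.1 Overview of the Main Results

Let $v$ be the value of a unit of output. Throughout, agents are identical, sharing is linear, and the technology satisfies conditions (A1) and (A2) of Section 2.

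We first show that on every hierarchy, the largest surplus that reward sharing can generate is given by a scalar recursion from the leaves to the root. Budget-balanced schemes with a unique equilibrium come arbitrarily close to this surplus (Theorem 1).

Our main result concerns a designer who chooses both the hierarchy and the scheme (Theorem 2). Suppose that spans of control are bounded, and that the total productivity of a fully managed team can be $m>1$ times that of its manager, but no more. Then optimal output with $n$ agents has order $n^\rho$ for an explicit $\rho>0$, and the best equilibrium output is

$$
O(1)\quad\text{if } v<v^*(m),\qquad\qquad \Theta(n^\rho)\quad\text{if } v>v^*(m).
$$

The threshold $v^*(m)$ is the least unit labor cost of a workforce that manages just enough to reproduce its own productivity. The impossibility half extends to acyclic networks with additive influence (Corollary 2).

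For exponential and for linear productivity we compute the threshold in closed form. When unpaid management cannot sustain growth, the PoA of deep balanced trees at $v=v^*+\varepsilon$ grows as a power of $1/\varepsilon$ in the first model, and as $\exp(\Theta(\varepsilon^{-1/2}))$ in the second (Theorem 3).

We then turn to Galton–Watson hierarchies, which the designer observes but does not choose. If the mean degree is finite and the mean effective span exceeds one, there is again a sharp threshold (Theorem 4). Rare agents with large teams can finance the management above them. Theorem 5 says exactly when this lowers the threshold to the break-even value of a lone worker. It assumes that unpaid management cannot sustain growth, and it omits one borderline case.

The longer proofs are in the appendices.

## 2 A Hierarchical Model with a Reward Budget

The agents are the nodes of a finite tree $T$ with root $1$. Write $i\prec j$ if $i$ is a proper ancestor of $j$. Agent $i$ has a set $\mathrm{ch}(i)$ of $d_i$ children. She spends $x_i\in[0,1]$ on production and the rest of her time on management. The *productivity* of agent $j$ is

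$$
p_j=\prod_{i\prec j}\mu(d_i)\,q(x_i).
$$

Here $q$ is the quality of communication, and $\mu(d)\in(0,1]$ is the dilution caused by having $d$ subordinates. We call $d\mu(d)$ the *effective span*. The output of $j$ is $p_jx_j$, and the *social output* is $SO=\sum_jp_jx_j$.

A *reward sharing scheme* consists of piece rates $s_i\in S$ and shares $h_{ij}\ge0$ for $i\prec j$. The set $S\subseteq[0,\infty)$ is a given closed interval with least element $\underline s$. It may be a single point or the whole half-line. With effort cost $c$, the payoff of $i$ is

$$
u_i=p_i\big(s_ix_i-c(x_i)\big)+\sum_{j\succ i}h_{ij}\,p_jx_j .
$$

A unit of output is worth $v\ge\underline s$. The scheme is *budget balanced* if

$$
s_j+\sum_{i\prec j}h_{ij}\le v\qquad\text{for all } j. \tag{1}
$$

We assume the following throughout.

- **(A1)** The cost $c$ is Lipschitz. The function $q$ is continuous, positive and strictly decreasing, with $q(0)=1$ and $q(x)\le1-\kappa x$ for some $\kappa>0$.
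- **(A2)** For $s\in S$ and $z\ge0$, the function $sx-c(x)+zq(x)$ has at most two maximizers on $[0,1]$, and only one if $z=0$. For some $(s,z)$ it has a positive maximizer.

Payoffs need not be concave. Our two running examples have $S=\{1\}$ and $c(x)=x^2/2+b(1-x)^2/2$, where $b\ge0$.

- The *exponential productivity* (EP) model has $q(x)=e^{-\beta x}$ with $\beta>0$. This is the game of Nath and Narayanaswamy. If each agent keeps a fraction $\gamma$ of her own output, their budget constraint is (1) with $v=1/\gamma$.
- The *linear productivity* (LP) model has $q(x)=1-\kappa x$ with $0<\kappa<1$.

Both satisfy (A1) and (A2). In EP with $z>0$, the objective has a strictly decreasing second derivative, so it has at most one maximizer other than $0$. In the remaining cases it is strictly concave.

Equilibrium means pure Nash equilibrium. Let $\mathrm{OPT}(T)$ be the maximum of $SO$ over all effort profiles. Let $\mathrm{EQ}(T,v)$ be the supremum of equilibrium output over budget-balanced schemes that have a *unique* equilibrium, and put

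$$
\mathrm{PoA}(T,v)=\frac{\mathrm{OPT}(T)}{\mathrm{EQ}(T,v)}.
$$

Our upper bounds on output hold for all equilibria of all budget-balanced schemes.

### 2.1 Main Results

The rest of the network affects an agent's choice through a single number.

**Definition 1 (Job).** A *job* is a triple $a=(s,z,x)$ such that $s\in S$, $z\ge0$, and $x$ maximizes $sx-c(x)+zq(x)$. We call $z$ its *stake* and $w(a)=sx+zq(x)$ its *wage*. The job is *strict* if $x$ is the only maximizer.

Given a scheme and an effort profile, define

$$
z_i=\frac{1}{p_i\,q(x_i)}\sum_{j\succ i}h_{ij}\,p_jx_j .
$$

This number depends only on the efforts of the proper descendants of $i$, and $u_i=p_i\,(s_ix_i-c(x_i)+z_iq(x_i))$. Hence a profile is an equilibrium exactly when every $a_i=(s_i,z_i,x_i)$ is a job. In particular, backward induction gives an equilibrium. The total payment is

$$
\mathrm{Pay}=\sum_ip_i\,w(a_i),
$$

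and budget balance implies $\mathrm{Pay}\le v\cdot SO$.

Fix $\bar z>0$ such that $(\underline s,\bar z,0)$ is a job, and call this job the *pure manager*. By (A1), one choice is $\bar z=(\underline s+L)/\kappa$, where $L>0$ is a Lipschitz constant of $c$.

For $v\ge\underline s$ and $Z\ge0$, define

$$
\Psi(v,Z)=\sup_{\text{jobs }a}\big\{vx+Zq(x)-w(a)\big\}.
$$

This is the best profit from employing one agent when production is worth $v$ and communication is worth $Z$. The function $\Psi$ is nonnegative and convex. It is nondecreasing and 1-Lipschitz in each argument, and

$$
Z-\bar z\le\Psi(v,Z)\le Z+v. \tag{2}
$$

Working up from the leaves, set

$$
Z_i=\mu(d_i)\sum_{j\in\mathrm{ch}(i)}R_j,\qquad R_i=\Psi(v,Z_i),\qquad R(T,v)=R_1, \tag{3}
$$

with $Z_i=0$ at a leaf.

In a *pass-through scheme*, agent $i$ keeps $s_i\le v$ per unit of her own output and a fraction $\lambda_i\in[0,1]$ of the money that reaches her from below. She sends everything else upward. Thus

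$$
h_{ij}=(v-s_j)\,\lambda_i\prod_{i\prec k\prec j}(1-\lambda_k).
$$

Every such scheme is budget balanced.

**Theorem 1 (Reward Share Design).** *Let $T$ be any hierarchy and let $v\ge\underline s$.*

*(a) Every equilibrium of every scheme satisfies $v\cdot SO-\mathrm{Pay}\le R(T,v)$.*

*(b) For every $\eta>0$, some pass-through scheme has a unique equilibrium, and in it $v\cdot SO-\mathrm{Pay}\ge R(T,v)-\eta$.*

The proof is in Appendix A. Its main point is that the best job for $i$ never needs a stake larger than the funds $Z_i$ coming from below. Surplus controls output in both directions.

**Corollary 1.** *For $v>0$ we have $\mathrm{EQ}(T,v)\ge R(T,v)/v$. For every $v'>v$, every equilibrium of a scheme that is budget balanced at $v$ has*

$$
SO\le \frac{R(T,v')}{v'-v}.
$$

*Proof.* The first claim follows from (b) and $\mathrm{Pay}\ge0$. The second follows from (a), applied at $v'$, and $\mathrm{Pay}\le v\cdot SO$. ∎

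In the EP model the recursion is explicit.

**Lemma 1 (Division of Labor).** *In the EP model,*

$$
\Psi(v,Z)=\max\{v-1+e^{-\beta}Z,\ Z-z_0\},\qquad z_0=(1+b)\sup_{0<x\le1}\frac{x-x^2/2}{1-e^{-\beta x}}.
$$

*One may take $\bar z=z_0$. If $\beta\le1$, then $z_0=(1+b)/\beta$.*

So in the EP model, surplus is maximized by letting each agent either only produce or only manage. One pass over the tree finds the assignment.

## 3 Maximizing the Productive Output over All Hierarchies

We now ask how much an organization of arbitrary size can produce. If effective spans are at most $m$, an agent with effort $x$ creates at most $mq(x)$ units of productivity for each unit of her own. Growth requires this ratio to be about one or more on average.

**Definition 2 (Critical Value).** A *workforce* is a finite list of jobs $a_k=(s_k,z_k,x_k)$ with weights $\omega_k\ge0$ such that $\sum_k\omega_kx_k>0$. For $m>1$, it is *self-reproducing* if $m\sum_k\omega_kq(x_k)\ge\sum_k\omega_k$. The *critical value* is

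$$
v^*(m)=\inf\left\{\frac{\sum_k\omega_k\,w(a_k)}{\sum_k\omega_k\,x_k}\ :\ \text{the workforce is self-reproducing}\right\}.
$$

The infimum is finite, because adding enough pure managers makes any workforce self-reproducing. Two jobs suffice: once output is normalized to one, the weights solve a linear program with two constraints.

From now on write $\zeta=\bar z/(m-1)$.

**Lemma 2 (Cost of Output).** *Let $m>1$.*

*(a) If all effective spans in $T$ are at most $m$, then every equilibrium of every scheme satisfies*

$$
v^*(m)\cdot SO\le\mathrm{Pay}+\zeta .
$$

*(b) If $v>v^*(m)$, then there is $\eta>0$ such that $\Psi(v,Z)\ge\eta+Z/m$ for all $Z\ge0$.*

*Proof.* (a) We may assume $SO>0$. Summing productivities over parents gives

$$
\sum_ip_i=1+\sum_ip_i\,d_i\mu(d_i)\,q(x_i)\le1+m\sum_ip_i\,q(x_i). \tag{4}
$$

Give weight $p_i$ to the job $a_i$, and add a pure manager with weight $1/(m-1)$. Since $m/(m-1)=1+1/(m-1)$, inequality (4) says that this workforce is self-reproducing. Its output is $SO$ and its wage bill is $\mathrm{Pay}+\zeta$.

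(b) Take a self-reproducing workforce with total weight one and unit cost below $v$. Put $\eta=\sum_k\omega_k(vx_k-w(a_k))>0$. Averaging over its jobs gives $\Psi(v,Z)\ge\eta+Z\sum_k\omega_kq(x_k)\ge\eta+Z/m$. ∎

Fix a maximal span $\Delta\ge2$. Let $\mathcal T_n$ be the set of hierarchies with at most $n$ agents in which no agent has more than $\Delta$ children. Put

$$
m=\max_{1\le d\le\Delta}d\mu(d),\qquad \rho=\max_{2\le d\le\Delta}\frac{\ln(d\mu(d))}{\ln d}.
$$

**Theorem 2 (Sharp Threshold).** *Assume (A1), (A2) and $m>1$. Then $\max_{T\in\mathcal T_n}\mathrm{OPT}(T)=\Theta(n^\rho)$, and the following hold.*

*(a) If $v<v^*(m)$, then for every $n$, every $T\in\mathcal T_n$ and every budget-balanced scheme, every equilibrium satisfies*

$$
SO\le\frac{\bar z}{(m-1)\,(v^*(m)-v)} .
$$

*(b) If $v>v^*(m)$, then $\max_{T\in\mathcal T_n}\mathrm{EQ}(T,v)=\Theta(n^\rho)$. Pass-through schemes attain this order.*

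*Proof.* Part (a) follows from Lemma 2(a) and $\mathrm{Pay}\le v\cdot SO$.

Next we show by induction that $\mathrm{OPT}(T)\le|T|^\rho/\kappa$. Note that $0<\rho\le1$. Let the root have subtrees $T^1,\dots,T^d$, and put $Y=\mu(d)\sum_k\mathrm{OPT}(T^k)$, with $Y=0$ if $d=0$. Concavity of $t^\rho$ and the definition of $\rho$ give, for $d\ge1$,

$$
Y\le\mu(d)\,d^{1-\rho}\,|T|^\rho/\kappa\le|T|^\rho/\kappa .
$$

By (A1), $\mathrm{OPT}(T)\le\max_x\{x+(1-\kappa x)Y\}$. The expression in braces is a convex combination of $1/\kappa$ and $Y$, which completes the induction.

Now let $v>v^*(m)$. We build the hierarchy in two parts.

For the lower part, choose $d$ with $d\mu(d)=m$. By Lemma 2(b), each additional level of a balanced $d$-ary tree raises $R$ by at least $\eta$. So such trees have arbitrarily large $R$.

For the upper part, choose $d'$ attaining $\rho$, and put $m'=d'\mu(d')=(d')^\rho>1$. Let $U_0$ be a balanced $d$-ary tree with $R(U_0,v)\ge2\bar z/(m'-1)$. Let $U_{\ell+1}$ consist of a new root above $d'$ copies of $U_\ell$. By (2), $R(U_{\ell+1},v)\ge m'R(U_\ell,v)-\bar z$. Therefore

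$$
R(U_\ell,v)\ge\frac{\bar z}{m'-1}\,(d')^{\rho\ell},\qquad |U_\ell|+1\le(d')^{\ell}\,(|U_0|+1).
$$

Take the largest $\ell$ with $|U_\ell|\le n$. Corollary 1 gives $\mathrm{EQ}(U_\ell,v)=\Omega(n^\rho)$. For $n<|U_0|$, a single agent has $R\ge\eta>0$. This proves (b). It also proves the lower bound on $\mathrm{OPT}$, which does not depend on $v$. ∎

The construction has a simple reading. A base of bounded height does enough production to accumulate a surplus. Above it, the surplus per unit of productivity grows geometrically, while the wage of a pure manager stays fixed. Additional layers therefore pay for themselves.

Giving an agent several managers does not lower the threshold if their influences add up.

**Corollary 2 (Acyclic Networks).** *Let $p_1=1$ and $p_j=\sum_{i<j}\mu_{ij}\,q(x_i)\,p_i$ for $j>1$, where $\mu_{ij}\ge0$ and $\sum_j\mu_{ij}\le m$ for all $i$. Define payoffs and budget balance as before, with $i<j$ in place of $i\prec j$. Then the bound of Theorem 2(a) holds for $v<v^*(m)$.*

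*Proof.* For $j>i$ we can write $p_j=\ell_{ij}\,p_iq(x_i)+\ell'_{ij}$, where $\ell_{ij},\ell'_{ij}\ge0$ do not depend on $x_i$. Put $z_i=\sum_{j>i}h_{ij}\ell_{ij}x_j$. In equilibrium, $a_i=(s_i,z_i,x_i)$ is a job whenever $p_i>0$, and $i$ is paid at least $p_iw(a_i)$. The inequality between the two ends of (4) still holds, so the proof of Lemma 2(a) applies. ∎

Appendix B computes the critical value in the two examples.

**Corollary 3 (Closed Forms).** *For $m>1$,*

$$
v^*_{\mathrm{EP}}(m)=1+\frac{z_0\,(1-me^{-\beta})^+}{m-1},\qquad
v^*_{\mathrm{LP}}(m)=1+\frac{(1+b)\,\big(1-m(1-\kappa)\big)^+}{\kappa\,m\,(m-1)} .
$$

**Example 1 (Binary Hierarchies).** Take the EP model with $\Delta=2$, $\mu\equiv1$, $\beta=1$ and $b=0$. These parameters lie in the range where Nath and Narayanaswamy obtain a PoA of one without a binding budget. Here $v^*=2-2/e$, so the critical retained fraction is $\gamma^*=1/v^*\approx0.791$. If agents keep 75% of their own output, equilibrium output can grow linearly in $n$. If they keep 90%, no binary hierarchy of any size produces as much as 7 units in equilibrium.

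### 3.1 Price of Anarchy near the Threshold in Balanced Hierarchies

Let $T_D$ be the balanced $d$-ary tree of depth $D$, and now let $m=d\mu(d)>1$. The argument of Theorem 2, with $d'=d$, shows that $\mathrm{PoA}(T_D,v)$ is bounded in $D$ when $v>v^*(m)$ and is $\Omega(m^D)$ when $v<v^*(m)$. To describe the transition, define

$$
\mathrm{PoA}_\infty(\varepsilon)=\limsup_{D\to\infty}\mathrm{PoA}\big(T_D,\,v^*(m)+\varepsilon\big).
$$

**Theorem 3 (Critical Price of Anarchy).** *Suppose that $m>1$ and $mq(1)<1$. As $\varepsilon\downarrow0$:*

*(a) in the EP model,*

$$
\mathrm{PoA}_\infty(\varepsilon)=\Theta\big(\varepsilon^{-\ln m/(\beta-\ln m)}\big);
$$

*(b) in the LP model,*

$$
\ln\mathrm{PoA}_\infty(\varepsilon)\sim2\pi\ln m\,\sqrt{\frac{1+b}{\kappa\,m\,(m-1)\,\varepsilon}} .
$$

The proof is in Appendix B. The two rates reflect different cheapest workforces.

- In EP, the cheapest self-reproducing workforce mixes pure workers with pure managers. The base needs only $\Theta(\ln(1/\varepsilon))$ layers.
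- In LP, it consists of a single job that does both tasks, with $mq(x)=1$. The base needs $\Theta(\varepsilon^{-1/2})$ layers, through which total productivity barely changes from one layer to the next.

## 4 A Random Network Model

In referral systems the designer does not choose the hierarchy. We model it as a Galton–Watson tree with offspring number $K$, and let $T_D$ consist of its levels $0,\dots,D$. The designer and the agents see $T_D$ before the scheme is chosen. In this section we put $M=K\mu(K)$ and assume

$$
\mathbb EK<\infty,\qquad m=\mathbb EM>1. \tag{5}
$$

A natural benchmark is the break-even value of a lone worker,

$$
v_0=\inf\{w(a)/x:\ a=(s,z,x)\text{ is a job with }x>0\}.
$$

We have $\Psi(v,0)=0$ for $\underline s\le v\le v_0$ and $\Psi(v,0)>0$ for $v>v_0$. We also define

$$
q_0=\lim_{Z\downarrow0}\Psi(v_0,Z)/Z,
$$

which exists by convexity. This is the quality of communication available at no net cost. In EP and LP, $v_0=1$ and $q_0=q(1)$.

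### 4.1 Results

**Theorem 4 (Threshold in Random Hierarchies).** *Under (A1), (A2) and (5), there is a constant $v_c\in[v_0,v^*(m)]$ with the following properties.*

*(a) If $v<v_c$, the supremum of $SO$ over all depths $D$, all budget-balanced schemes on $T_D$ and all their equilibria has expectation at most $\zeta/(v_c-v)$.*

*(b) If $v>v_c$, there is a constant $C$ such that $\mathbb E\,\mathrm{OPT}(T_D)\le C\,\mathbb E\,\mathrm{EQ}(T_D,v)$ for all $D$. If also $\mathbb E[M\ln^+M]<\infty$, then $\limsup_D\mathrm{PoA}(T_D,v)\le C$ almost surely on the event that the tree is infinite.*

Thus random spans never raise the threshold above that of a regular hierarchy with the same mean effective span. The next result says when they lower it all the way to $v_0$.

**Theorem 5 (Moment Criterion).** *Assume (A1), (A2), (5) and $mq_0<1$. Let $\sigma=\mathbb E[K\,\mathbf 1\{\mu(K)=1\}]$.*

*(a) If $\sigma<1$, there is a unique $\alpha>1$ with $\mathbb E[K\mu(K)^\alpha]=1$, and*

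$$
v_c=v_0\iff\mathbb E M^\alpha=\infty .
$$

*(b) If $\sigma>1$, then*

$$
v_c=v_0\iff\mathbb E e^{tM}=\infty\ \text{ for all } t>0 .
$$

Both theorems are proved in Appendix C. The borderline case $\sigma=1$ is not covered.

#### 4.1.1 Interpretation of the moment criterion

An agent with a very large team generates a surplus proportional to her effective span $M$, even when $v-v_0$ is tiny. This surplus can pay a chain of managers above her. Without dilution it pays for a chain of length proportional to $M$. With constant dilution $\mu<1$ it pays for a chain of length about $\ln M/\ln(1/\mu)$. The criterion compares the rarity of such agents with the number of positions that lie within this distance of the root.

For example, take the EP model with $me^{-\beta}<1$, and let $\mathbb P(K=k)$ be of order $k^{-t}$ with $t>2$. If $\mu\equiv1$, then $v_c=1$. An arbitrarily small commission on output is then enough for a bounded PoA. If $\mu$ is a constant below one, then $\alpha=\ln\mathbb EK/\ln(1/\mu)$, and $v_c=1$ exactly when $t\le\alpha+1$.

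## 5 Related Work

The game and the design question are due to Nath and Narayanaswamy (2013). Their PoA bound concerns the EP model on balanced trees under the cap $\sum_jh_{ij}\le(1+b)/\beta^2$ on the shares that one agent collects. Constraint (1) instead limits the shares paid out of one output. Our threshold applies to general technologies, and it optimizes over the shape of the hierarchy.

Williamson (1967) takes the loss of control per layer as given. Calvo and Wellisz (1978) show that whether it limits firm size depends on how supervision works, and Qian (1994) determines layers, spans and efforts jointly. In the latter two models incentives come from monitoring. Here they come only from shares of output, as in Holmström (1982), and each agent faces a two-task problem in the spirit of Holmström and Milgrom (1991).

The closest recent work is by Hougaard et al. (2022) and Gudmundsson et al. (2023). They find optimal budget-balanced rules for a chain in which each agent invests in recruiting one successor. The second paper weights incentive costs by the probability that an agent is reached, and averages over agents with these weights. Lemma 2(a) uses the same accounting. In their setting success probabilities are bounded away from one and there is no branching, so expected output is always bounded. Dütting et al. (2023), Dasaratha et al. (2024) and Ohayon et al. (2026) give algorithms or optimality conditions for contracts in given teams and networks.

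Pass-through schemes with a constant rate appear in Pickard et al. (2011) and are characterized by Hougaard et al. (2017). Kleinberg and Raghavan (2005) found a threshold in the branching factor for query incentive networks; see also Cebrian et al. (2012). There the strategic choice is how much of an outside reward to pass on. Here it is a hidden allocation of time, and the rewards are generated inside the network.

Recursion (3) is related to the Derrida–Retaux model (Collet et al., 1984; Derrida and Retaux, 2014; Hu and Shi, 2018) and to parking on trees (Goldschmidt and Przykucki, 2019; Bahl et al., 2021). The first-moment dichotomy behind Theorem 4 and the exponential-moment method behind Theorem 5(b) are standard in that literature. An exponential-tail criterion also governs the contact process (Huang and Durrett, 2020; Bhamidi et al., 2021).

The exponent $\alpha$ in Theorem 5(a) is familiar from linear recursions on weighted trees, and inequality (9) below is of the type used by Jelenković and Olvera-Cravioto (2012). The passage-time estimate in Theorem 3(b) is the classical one for maps near a tangency (Pomeau and Manneville, 1980).

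## 6 Summary and Future Work

Under budget-balanced linear sharing, the growth of a production-management hierarchy is decided by one number, the unit cost of the cheapest self-reproducing workforce. If output is worth more than this, incentives cost only a constant factor at any scale. If it is worth less, no choice of hierarchy or shares gives unbounded output. In random hierarchies, sufficiently heavy-tailed degrees lower the threshold to the break-even value of a lone worker.

We have not determined the growth of output exactly at the threshold, the value of $v_c$ when it exceeds $v_0$, or the criterion when $\sigma=1$. Theorem 1 maximizes surplus, and it leaves open the complexity of maximizing output exactly on a given tree under (1). It would also be interesting to know how far monitoring or nonlinear contracts can lower the threshold.

# Appendices

## A Proofs for the Hierarchical Model

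Adding the optimality inequalities of two jobs $(s,z,x)$ and $(s',z',x')$ gives

$$
(s-s')(x-x')+(z-z')\big(q(x)-q(x')\big)\ge0 .
$$

So raising the stake weakly lowers production effort, and raising the piece rate weakly raises it. This holds for every selection of maximizers.

### A.1 Proof of Theorem 1

We first show that an agent never needs more funds than are available to her.

**Lemma 3.** *The supremum defining $\Psi(v,Z)$ is unchanged when restricted to strict jobs with $s\le v$ and $z\le Z$.*

*Proof.* The value of a job is $J=(v-s)x+(Z-z)q(x)$. We first replace any job, without lowering $J$, by one with $s\le v$ and with either $z=0$ or $z<Z$.

- If $s>v$ and $z\ge Z$, then $J\le0$. The job with piece rate $\underline s$ and stake $0$ has nonnegative value.
- If $s\le v$ and $z\ge Z$, set the stake to $0$. The new effort satisfies $x'\ge x$, so the new value is at least $(v-s)x'\ge J$.
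- If $s>v$ and $z<Z$, lower the piece rate to $v$, which lies in $S$. The new effort satisfies $x'\le x$, so the new value is $(Z-z)q(x')\ge J$.

If now $z=0$, the job is strict by (A2). Suppose $0<z<Z$, and keep $s$ fixed. By monotonicity, the open intervals between the two maximizers are disjoint for different stakes. So all but countably many stakes have a unique maximizer.

By monotonicity and continuity, these unique maximizers tend to the largest maximizer at $z$ as the stake increases to $z$. They tend to the smallest one as the stake decreases to $z$. By (A2), $x$ is one of these two. Hence the job is a limit of strict jobs of the required kind. ∎

*Proof of Theorem 1.* (a) By the definition of $\Psi$,

$$
p_i\big(vx_i-w(a_i)\big)\le p_iR_i-p_iq(x_i)Z_i=p_iR_i-\sum_{j\in\mathrm{ch}(i)}p_jR_j .
$$

Sum over $i$. The right side telescopes to $R_1$.

(b) Let $n=|T|$, and proceed from the leaves. Put $\hat Z_i=\mu(d_i)\sum_{j\in\mathrm{ch}(i)}\hat R_j$. By Lemma 3, choose a strict job $(s_i,z_i,x_i)$ with $s_i\le v$ and $z_i\le\hat Z_i$ such that

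$$
\hat R_i:=(v-s_i)x_i+(\hat Z_i-z_i)q(x_i)\ge\Psi(v,\hat Z_i)-\eta/n .
$$

Note that $\hat R_i\ge0$. Since $\Psi$ is nondecreasing and 1-Lipschitz, and $\mu\le1$, induction gives $\hat R_1\ge R_1-\eta$.

Use the pass-through scheme with $\lambda_i=z_i/\hat Z_i$, where $0/0=0$. We claim that in every equilibrium each agent $i$ plays $x_i$ and sends $p_i\hat R_i$ upward.

Suppose this holds for all proper descendants of $i$. The amount sent by a child is proportional to that child's productivity. So if $i$ plays $y$, she receives $p_iq(y)\hat Z_i$ from below. Her stake is therefore $\lambda_i\hat Z_i=z_i$, and strictness forces $y=x_i$. She then sends $p_i\hat R_i$ upward, which proves the claim.

The equilibrium is thus unique. The amount leaving the root is $v\cdot SO-\mathrm{Pay}=\hat R_1$. ∎

### A.2 Proof of Lemma 1

Put $k=1+b$ and $B=v-1\ge0$. Then $x-c(x)=\tfrac12-\tfrac k2(1-x)^2$. Comparing each $x$ with $0$ shows that $0$ is a best response exactly when $z\ge z_0$, and that it is the only one when $z>z_0$.

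If $\beta\le1$, then $(1-e^{-\beta x})/\beta\ge x-x^2/2$, and the ratio of the two sides tends to one as $x\downarrow0$. So $z_0=k/\beta$ in this case.

A job has value $J=Bx+(Z-z)e^{-\beta x}$. The jobs $(1,z_0,0)$ and $(1,0,1)$ have values $J_0=Z-z_0$ and $J_1=B+e^{-\beta}Z$. We show that every job has $J\le\max\{J_0,J_1\}$.

*Case 1: $z>z_0$.* Then $x=0$ and $J<J_0$.

*Case 2: $z=z_0$.* If $Z\le z_0$, then $J\le B\le J_1$. Otherwise $J$ is convex in $x$, so $J\le\max\{Z-z_0,\ B+(Z-z_0)e^{-\beta}\}\le\max\{J_0,J_1\}$.

*Case 3: $z<z_0$.* Then $x>0$, and the first-order condition gives $ze^{-\beta x}=k(1-x)/\beta$. This also holds at $x=1$, which is optimal only if $z=0$. Hence $J=V(x)$ for the convex function

$$
V(x)=Bx+Ze^{-\beta x}-k(1-x)/\beta .
$$

As the stake increases to $z_0$, the best responses decrease to a best response $x_0$ at $z_0$. By continuity, $V(x_0)$ is the value of the job $(1,z_0,x_0)$. Since $x\in[x_0,1]$, we get $J\le\max\{V(x_0),V(1)\}$. Case 2 bounds $V(x_0)$, and $V(1)=J_1$. ∎

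## B Proofs of the Closed Forms and the Price of Anarchy Results

### B.1 Proof of Corollary 3

Every job has $w(a)\ge x$, so $v^*\ge1$. If $mq(1)\ge1$, the job $(1,0,1)$ alone is self-reproducing, and $v^*=1$. Assume from now on that $mq(1)<1$.

For the lower bounds we use the following consequence of Lemma 2(b): if $\Psi(v,mR)=R$ for some $R\ge0$, then $v\le v^*$.

*The EP model.* Put $r=me^{-\beta}<1$ and $\bar z=z_0$. Give weight $1$ to the job $(1,0,1)$ and weight $(1-r)/(m-1)$ to the pure manager. This workforce is self-reproducing, with unit cost $1+(1-r)\zeta$. At this value of $v$, Lemma 1 gives $\Psi(v,m\zeta)=\zeta$. So $v^*=1+(1-r)\zeta$.

*The LP model.* Put $A=(1+b)/\kappa^2$. The stake $A(q-q(1))$ induces communication quality $q\in[q(1),1]$ and effort $(1-q)/\kappa$. Stakes larger than these only raise the wage. The job with $q=1/m$ has effort $x^*=(m-1)/(m\kappa)$ and is self-reproducing by itself. Its unit cost is

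$$
\hat v=1+\frac{A\,(1/m-q(1))}{m\,x^*},
$$

which is the stated formula.

Now write $v=\hat v+\varepsilon$ with $\varepsilon\ge0$, and $q=1/m+t$. Expanding the definition of $\Psi$ gives

$$
\Psi(v,mR)-R=\varepsilon x^*+\max_{q(1)-1/m\,\le\,t\,\le\,1-1/m}\big\{mt\,(R-\bar R_\varepsilon)-At^2\big\}, \tag{6}
$$

where

$$
\bar R_\varepsilon=\frac1m\left(\frac{v-1}{\kappa}+A\Big(\frac2m-q(1)\Big)\right)>0.
$$

For $\varepsilon=0$ and $R=\bar R_0$, the right side of (6) is zero. So $v^*=\hat v$. ∎

### B.2 Proof of Theorem 3

Write $R_D=R(T_D,v^*+\varepsilon)$ and $R_{-1}=0$. Then $R_{D+1}=\Psi(v^*+\varepsilon,mR_D)$. Let $\tau(\varepsilon)$ be the first $D$ with $R_D\ge2\zeta$. It is finite by Lemma 2(b). By (2),

$$
R_{D+1}-\zeta\ge m(R_D-\zeta),\qquad R_{D+1}\le mR_D+v^*+\varepsilon .
$$

So $R_D=\Theta(m^{D-\tau(\varepsilon)})$ for $D\ge\tau(\varepsilon)$, uniformly for bounded $\varepsilon$. Also $m^D\le\mathrm{OPT}(T_D)\le m^{D+1}/(m-1)$.

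Theorem 1(b) and Lemma 2(a) give $\varepsilon\,\mathrm{EQ}(T_D,v^*+\varepsilon)\ge R_D-\zeta$. Corollary 1, with $v'=v^*+\varepsilon+\delta$, bounds $\mathrm{EQ}$ from above. Hence there is a constant $C$ such that, for $0<\delta\le\varepsilon\le1$,

$$
C^{-1}\,\delta\,m^{\tau(\varepsilon+\delta)}\le\mathrm{PoA}_\infty(\varepsilon)\le C\,\varepsilon\,m^{\tau(\varepsilon)} . \tag{7}
$$

It remains to estimate $\tau$.

*Case 1: the EP model.* With $r$ and $\bar z$ as in B.1, put $y_D=R_D-\zeta$. Lemma 1 gives

$$
y_{-1}=-\zeta,\qquad y_{D+1}=\max\{\varepsilon+ry_D,\ my_D\}.
$$

The first branch applies while $y_D\le\varepsilon/(m-r)$. Up to and including the first time this fails,

$$
y_D=\frac{\varepsilon}{1-r}-r^{D+1}\Big(\zeta+\frac{\varepsilon}{1-r}\Big).
$$

Since $1/(1-r)>1/(m-r)$, that time is $\ln(1/\varepsilon)/\ln(1/r)+O(1)$, and then $y_D=\Theta(\varepsilon)$. Afterwards $y_D$ is multiplied by $m$ at each step. Thus

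$$
\tau(\varepsilon)=\frac{\ln(1/\varepsilon)}{\ln(1/r)}+\frac{\ln(1/\varepsilon)}{\ln m}+O(1).
$$

Since $\ln(1/r)=\beta-\ln m$, part (a) follows from (7) with $\delta=\varepsilon$.

*Case 2: the LP model.* Put $y_D=R_D-\bar R_\varepsilon$. By (6), $y_{D+1}=y_D+G(y_D)$, where $G$ is convex and $y+G(y)$ is nondecreasing. On a neighborhood of zero that does not depend on $\varepsilon$,

$$
G(y)=\varepsilon x^*+\nu y^2,\qquad \nu=m^2/(4A).
$$

We have $\bar R_0>0$. We also have $\bar R_0\le\zeta$, by (2) and $\Psi(v^*,m\bar R_0)=\bar R_0$. So for small $\varepsilon$, the starting point $-\bar R_\varepsilon$ and the target $2\zeta-\bar R_\varepsilon$ lie on opposite sides of zero and are bounded away from it.

Fix a small $\eta>0$, and let $\varepsilon$ be small enough that $G\le\eta/2$ on $[-\eta,\eta]$. By convexity, steps that start outside this interval have length at least $\nu\eta^2$. So there are $O_\eta(1)$ of them before time $\tau$.

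On a step that starts inside the interval, $|G'|\le4\nu\eta$, and the step has length $G(y_D)$. So $G$ changes by a factor $1+O(\eta)$ along the step, and

$$
\int_{y_D}^{y_{D+1}}\frac{dy}{G(y)}=1+O(\eta).
$$

By monotonicity of $y+G(y)$, these steps together cover an interval that contains $[-\eta/2,\eta]$ and lies in $[-\eta,2\eta]$. The integral of $1/G$ over such an interval is $\pi/\sqrt{\varepsilon x^*\nu}+O_\eta(1)$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives

$$
\tau(\varepsilon)\sim\frac{\pi}{\sqrt{\varepsilon x^*\nu}}=2\pi\sqrt{\frac{1+b}{\kappa\,m\,(m-1)\,\varepsilon}} .
$$

Part (b) follows from (7) with $\delta=\varepsilon^2$. ∎

## C Proofs for Random Hierarchies

Let $|j|$ be the depth of agent $j$, let $K_j$ be her number of children in the untruncated tree, and put $M_j=K_j\mu(K_j)$. Define

$$
\bar p_j=\prod_{i\prec j}\mu(K_i),\qquad W_n=\sum_{|j|=n}\bar p_j,\qquad r_D(v)=\mathbb E\,R(T_D,v).
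$$

Then $\mathbb EW_n=m^n$ and $\mathrm{OPT}(T_D)\le\sum_{n\le D}W_n$. Since $\Psi$ is nonnegative and monotone, $R(T_D,v)$ is nondecreasing in both $D$ and $v$.

### C.1 Proof of Theorem 4

Define

$$
v_c=\inf\{v\ge\underline s:\ \sup_Dr_D(v)=\infty\}.
$$

For $v\le v_0$ all the $R_i$ vanish. For $v>v^*(m)$, Lemma 2(b) gives $r_{D+1}\ge r_D+\eta$. Hence $v_0\le v_c\le v^*(m)$.

By (2), $r_{D+1}-\zeta\ge m(r_D-\zeta)$. So either $r_D\le\zeta$ for all $D$, or $r_D=\Omega(m^D)$.

(a) For $v<v'<v_c$, monotone convergence gives $\mathbb E\sup_DR(T_D,v')\le\zeta$. Apply Corollary 1 and let $v'\uparrow v_c$.

(b) For $v>v_c$ we have $r_0>0$ and $r_D=\Omega(m^D)$. Corollary 1 gives the claim about expectations.

For the almost sure claim we use the following form of the theorem of Biggins (1977); see also Lyons (1997). Suppose the children of each node carry positive weights $t_j$, independently and identically across nodes, with

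$$
\mathbb E\sum t_j=1,\qquad -\infty<\mathbb E\sum t_j\ln t_j<0,\qquad \mathbb E\Big[\Big(\sum t_j\Big)\ln^+\sum t_j\Big]<\infty .
$$

Then the sum over generation $n$ of the products of weights along paths converges almost surely to a finite limit, which is positive almost surely on survival.

The weights $\mu(K)/m$ satisfy these conditions, by (5) and the assumption on $M\ln^+M$. So on survival $W_n/m^n$ tends to a positive finite limit.

Choose $\ell$ and $L$ such that $\mathbb E\min\{R(T_\ell,v),L\}\ge3\zeta$. Applying (2) on the top $n$ levels of $T_{n+\ell}$ gives

$$
R(T_{n+\ell},v)\ge\sum_{|j|=n}\bar p_j\min\{R_j,L\}-\bar z\sum_{k<n}W_k .
$$

Given $T_n$, the first sum has independent terms, mean at least $3\zeta W_n$, and variance at most $L^2W_n$. By Chebyshev's inequality, the probability that it is below $2\zeta W_n$ while $W_n\ge n^2$ is at most $L^2/(\zeta n)^2$. By the Borel–Cantelli lemma, this almost surely happens only finitely often.

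On survival, $W_n\ge n^2$ eventually, and $\bar z\sum_{k<n}W_k\sim\zeta W_n$. Therefore

$$
\liminf_n\frac{R(T_{n+\ell},v)}{W_n}\ge\zeta,\qquad \limsup_n\frac{\mathrm{OPT}(T_{n+\ell})}{W_n}\le\frac{m^{\ell+1}}{m-1}.
$$

Corollary 1 now gives $\limsup_D\mathrm{PoA}(T_D,v)\le v\,m^{\ell+1}/\bar z$. ∎

### C.2 Proof of Theorem 5

Let $\Lambda(t)=\mathbb E[K\mu(K)^t]$ for $t\ge1$. This function is continuous, with $\Lambda(1)=m>1$ and $\Lambda(t)\to\sigma$ as $t\to\infty$. If $\sigma<1$, it is strictly decreasing, so $\alpha$ exists and is unique. The theorem then follows from the next two lemmas.

**Lemma 4 (Heavy Tails).** *If $\sigma<1$ and $\mathbb EM^\alpha=\infty$, or if $\sigma>1$ and $M$ has no finite exponential moment, then $v_c=v_0$.*

*Proof.* Fix $v>v_0$. Put $\eta=\Psi(v,0)>0$, $\eta'=\eta+\bar z$ and $Y_i=R_i-\eta\ge0$. In $T_D$, inequality (2) gives, for $|i|<D$,

$$
\bar p_iY_i\ge\sum_{j\in\mathrm{ch}(i)}\bar p_jY_j+\bar p_i(\eta M_i-\eta').
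$$

Sum this over any set $U$ of such agents that is closed under taking ancestors. Since all $Y_j\ge0$, we get

$$
R(T_D,v)\ge\sum_{i\in U}\bar p_i(\eta M_i-\eta').
$$

Let $\Sigma_j=\bar p_j+\sum_{i\prec j}\bar p_i$. Let $J$ be the set of $j$ with $|j|<D$ and $\eta\bar p_jM_j>\eta'\Sigma_j$, and let $U$ consist of $J$ and its ancestors. Then $\sum_{i\in U}\bar p_i\le\sum_{j\in J}\Sigma_j$, so

$$
R(T_D,v)\ge\sum_{|j|<D}\big(\eta\bar p_jM_j-\eta'\Sigma_j\big)^+ .
$$

The variable $M_j$ is independent of the offspring numbers of the proper ancestors of $j$. Hence

$$
\sup_Dr_D(v)\ge\eta'\,\mathbb E\,Q(\eta M/\eta'),\qquad\text{where }\ Q(y)=\mathbb E\sum_j(y\bar p_j-\Sigma_j)^+ . \tag{8}
$$

We show that this lower bound is infinite.

*Case 1: $\sigma>1$.* The expected number of agents at depth $n$ with $\bar p_j=1$ is $\sigma^n$, and each has $\Sigma_j=n+1$. So $Q(y)\ge\sigma^{y-3}$ for $y\ge2$, and (8) is infinite.

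*Case 2: $\sigma<1$.* Let $\xi_n$ be a product of $n$ independent factors, each equal to $\mu(k)$ with probability $k\mu(k)^\alpha\,\mathbb P(K=k)$, and let $\xi_0=1$. Write $j_0,\dots,j_n=j$ for the path from the root to $j$. Induction on $n$ gives the standard many-to-one identity: for $F\ge0$,

$$
\mathbb E\sum_{|j|=n}\bar p_j^{\,\alpha}\,F(\bar p_{j_0},\dots,\bar p_{j_n})=\mathbb E\,F(\xi_0,\dots,\xi_n).
$$

Each factor has mean $\Lambda(\alpha+1)<1$. Put $A=2/(1-\Lambda(\alpha+1))$. By Markov's inequality, $\sum_{n\ge0}\xi_n\le A$ with probability at least $1/2$.

Fix $t\ge1$. On that event there is exactly one $n\ge1$ with $\xi_{n-1}\ge1/t>\xi_n$. Call agent $i$ *good* if $\bar p_i\ge1/t$ and $\Sigma_i\le A$. Summing the identity over $n$ gives

$$
\frac12\le\mathbb E\sum_{i\text{ good}}\ \sum_{j\in\mathrm{ch}(i)}\bar p_j^{\,\alpha}\,\mathbf 1\{\bar p_j<1/t\}\le m\,t^{1-\alpha}\,\mathbb E\sum_{i\text{ good}}\bar p_i .
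$$

A good agent satisfies $2At\bar p_i-\Sigma_i\ge At\bar p_i$. So $Q(2At)\ge At^\alpha/(2m)$ for all $t\ge1$, and (8) is again infinite.

In both cases $v_c\le v$. Since $v>v_0$ was arbitrary, $v_c=v_0$. ∎

**Lemma 5 (Light Tails).** *Let $mq_0<1$. If $M$ has a finite exponential moment, or if $\sigma<1$ and $\mathbb EM^\alpha<\infty$, then $v_c>v_0$.*

*Proof.* Choose $q_1\in(q_0,1/m)$, and choose $z_1>0$ with $\Psi(v_0,z_1)\le q_1z_1$. Define the increasing function

$$
\theta(Z)=Z-(1-q_1)\min\{Z,1\}.
$$

Let $v=v_0+z_1\delta$ with $\delta\ge0$. Convexity, the Lipschitz property and $\Psi(v_0,0)=0$ give

$$
\Psi(v,z_1Z)\le z_1\big(\delta+\theta(Z)\big).
$$

Let $X_D$ be the root value of recursion (3) on $T_D$ when $\Psi(v,\cdot)$ is replaced by $\delta+\theta$. Then $R(T_D,v)\le z_1X_D$. It suffices to find $\delta>0$ with $\sup_D\mathbb EX_D<\infty$.

Write $X=X_D$ and $X'=X_{D+1}$. Then $X_0=\delta$, $X\le X'$, and

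$$
X'=\delta+\theta(Z),\qquad Z=\mu(K)\sum_{j=1}^KX^{(j)},
$$

where the $X^{(j)}$ are independent copies of $X$, independent of $K$.

*Case 1: $M$ has a finite exponential moment.* Choose $\lambda>0$ with $e^{-\lambda(1-q_1)}\le q_1$. Then

$$
e^{\lambda\theta(Z)}\le1-q_1+q_1e^{\lambda Z}.
$$

This follows from convexity when $Z\le1$, and from the choice of $\lambda$ when $Z\ge1$.

Let $\Gamma(y)=\mathbb E\,y^M$. Since $\mu\le1$, Jensen's inequality gives $\mathbb Ee^{\lambda Z}\le\Gamma(\mathbb Ee^{\lambda X})$. Since $q_1\Gamma'(1)=q_1m<1$, there are $y>1$ and $\delta>0$ with

$$
e^{\lambda\delta}\big(1-q_1+q_1\Gamma(y)\big)\le y.
$$

By induction, $\mathbb Ee^{\lambda X_D}\le y$ for all $D$.

*Case 2: $\sigma<1$ and $\mathbb EM^\alpha<\infty$.* Here the $\alpha$-th moment does not contract, because $\Lambda(\alpha)=1$. We use the fact that it cannot decrease with $D$ to control a lower moment.

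Put $\chi=(1-q_1)/2$, let $\delta\le\chi$, and define

$$
g=\max\{1,\alpha-1\},\qquad \varphi=\mathbb EX^g,\qquad \eta=\delta+\varphi^{\alpha/g}.
$$

Below, $C$ denotes constants that do not depend on $D$ or $\delta$. We will show that $\varphi\le C\eta$.

**Step 1: sums.** Let $V$ be a sum of $k\ge1$ independent copies of $X$, and write $V=X^{(1)}+V'$. By symmetry, $\mathbb EV^\alpha=k\,\mathbb E[X^{(1)}V^{\alpha-1}]$.

- If $\alpha\le2$, use $(y+y')^{\alpha-1}\le y^{\alpha-1}+(y')^{\alpha-1}$ and $\mathbb E(V')^{\alpha-1}\le(k\varphi)^{\alpha-1}$.
- If $\alpha>2$, use $(y+y')^g\le y^g+C\big(y^{g-1}y'+(y')^g\big)$, together with $\mathbb EX\le\varphi^{1/g}$ and $\mathbb E(V')^g\le k^g\varphi$.

In both cases $\mathbb EV^\alpha\le k\,\mathbb EX^\alpha+Ck^\alpha\varphi^{\alpha/g}$. Multiply by $\mu(k)^\alpha$ and average over $K$. Since $\Lambda(\alpha)=1$ and $\mathbb EM^\alpha<\infty$,

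$$
\mathbb EZ^\alpha\le\mathbb EX^\alpha+C\varphi^{\alpha/g}. \tag{9}
$$

By induction, this also shows that $\mathbb EX_D^\alpha$ is finite for every $D$.

**Step 2: large values.** If $Z\ge\delta/\chi$, then $X'\le Z-\chi\min\{Z,1\}$. Otherwise $Z<1$ and $X'\le C\delta$. Hence in all cases

$$
(X')^\alpha\le Z^\alpha-\chi Z^{\alpha-1}\mathbf 1\{Z\ge1\}+C\delta .
$$

Taking expectations and using (9),

$$
\mathbb E\big[(X')^\alpha-X^\alpha\big]+\chi\,\mathbb E\big[Z^{\alpha-1};Z\ge1\big]\le C\eta . \tag{10}
$$

Both terms on the left are nonnegative.

If $Z<1$, then $X'\le\chi+q_1<1$. So $X'\ge1$ implies $Z\ge1$ and $X'\le Z$. From (10) and $X\le X'$ we obtain

$$
\mathbb P(X\ge1)\le\mathbb P(Z\ge1)\le C\eta,\qquad \mathbb E\big[(X')^{\alpha-1};X'\ge1\big]\le C\eta . \tag{11}
$$

**Step 3: small values.** Separating the event that some $X^{(j)}$ is at least $1$ gives

$$
\mathbb E\min\{Z,1\}\le m\,\mathbb E\min\{X,1\}+\mathbb EK\cdot\mathbb P(X\ge1).
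$$

The definition of $\theta$ gives

$$
\mathbb E\min\{X,1\}\le\mathbb E\min\{X',1\}\le\delta+q_1\,\mathbb E\min\{Z,1\}+\mathbb P(Z\ge1).
$$

Since $mq_1<1$, these two inequalities and (11) imply

$$
\mathbb E\min\{Z,1\}\le C\eta,\qquad\mathbb E\min\{X',1\}\le C\eta . \tag{12}
$$

**Step 4: the mean.** We have $\mathbb EX'=\delta+m\,\mathbb EX-(1-q_1)\,\mathbb E\min\{Z,1\}$, so

$$
(m-1)\,\mathbb EX\le\mathbb E[X'-X]+\mathbb E\min\{Z,1\}.
$$

Since $\alpha t^{\alpha-1}\ge1$ for $t\ge1$,

$$
X'-X\le\min\{X',1\}+(X')^\alpha-X^\alpha .
$$

Now (10) and (12) give $\mathbb EX\le C\eta$. If $g=1$, this says $\varphi\le C\eta$. If $g=\alpha-1>1$, then (11) and (12) give

$$
\varphi\le\mathbb E\min\{X',1\}+\mathbb E\big[(X')^{\alpha-1};X'\ge1\big]\le C\eta .
$$

**Step 5: conclusion.** We have shown that $\varphi\le C(\delta+\varphi^{\alpha/g})$ for all $D$ and all $\delta\le\chi$. Since $\alpha/g>1$, we can choose $\varphi_0>0$ with $C\varphi_0^{\alpha/g}\le\varphi_0/3$. Put $\delta_0=\min\{\chi,\varphi_0/(3C)\}$. Then $\varphi\ne\varphi_0$ whenever $\delta\le\delta_0$.

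For fixed $D$, the moment $\varphi$ is continuous in $\delta$ by dominated convergence, and it vanishes at $\delta=0$. Hence $\varphi<\varphi_0$ at $\delta=\delta_0$, for every $D$. It follows that $\sup_D\mathbb EX_D\le\varphi_0^{1/g}$, and so $v_c\ge v_0+z_1\delta_0>v_0$. ∎
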